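# From product to arbitrary perturbed distributions: learning decision trees in polynomial time after unsupervised preprocessing

Claude

*Autonomous unpublished manuscript*

## Abstract

Kalai and Teng proved in 2008 that decision trees can be learned in polynomial time under randomly perturbed product distributions. They asked what happens when an *arbitrary* distribution is perturbed by flipping its bits at random rates. We answer the distribution-specific form of this question positively. For every base distribution, decision trees of polynomial size are learnable in polynomial time from random examples, given a polynomial-size circuit that does not depend on the target. The circuit is computed once from unlabelled data, in quasi-polynomial time. We then show that no preprocessing is needed when the examples come from $O(\log\log n)$ independent perturbations. Both results extend to additive tree ensembles with noisy labels.

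## 1 Motivation

Decision trees of size $s$ over $n$ binary variables can be learned in time $n^{O(\log s)}$ (Ehrenfeucht and Haussler, 1989). Statistical query algorithms cannot do essentially better, even when the inputs are known to be uniform (Blum et al., 1994). Kalai and Teng (2008) showed that this obstacle is fragile: polynomial time suffices once the biases of a product distribution are slightly perturbed.

Their proof needs independent inputs. In their conclusion, they define a perturbation that applies to any distribution and ask whether learning remains possible. With dependent inputs, almost every monomial can be correlated with the output, so a greedy search drowns in candidates. Removing these correlations may in turn cancel the signal of the monomials that matter.

We overcome both difficulties by replacing each variable with its error of prediction from the preceding variables. Few products of these errors can be correlated with the output (Section 3), and the perturbation ensures that the useful ones are among them (Section 4). This gives two results for arbitrary base distributions (Section 5). First, trees are learnable in polynomial time after a preprocessing step that uses no labels. Second, they are learnable in polynomial *total* time from doubly logarithmically many independent perturbations. We do not obtain polynomial total time from a single perturbation. Related work and examples follow in Sections 6 and 7, and all proofs are in Appendix A.

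## 2 Background

**Perturbed distributions.** We use the model of Kalai and Teng (2008, Section 6). Fix $c\in(0,1/2]$ and any distribution $D$ on $\{-1,1\}^n$, with $n\ge2$. Independent parameters $\theta_i=(a_i,b_i)$ are drawn once, uniformly from $[0,c]^2$. An input $X\sim D_\theta$ is generated by drawing $x\sim D$ and flipping each $x_i$ independently, with probability $a_i$ if $x_i=1$ and $b_i$ otherwise. Thus
$$m_i:=\mathbb E[X_i\mid x]=\gamma_ix_i+\mu_i,\qquad \gamma_i=1-a_i-b_i,\quad \mu_i=b_i-a_i .$$
The learner is given neither $D$, $\theta$ nor $x$.

**Targets.** A *conjunction* on a set $T$ of variables is a function $t(z)=\prod_{i\in T}(1\pm z_i)/2$. Its length is $|T|$, and $t_B$ denotes the product of its factors in $B\subseteq T$. An *$s$-sum* is a linear combination of at most $s$ conjunctions with coefficients in $[-1,1]$. This covers decision trees with $s$ leaves, and sums of trees with $s$ leaves in total, whenever leaf values lie in $[-1,1]$.

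Labels satisfy $Y\in[-1,1]$ and $\mathbb E[Y\mid X]=f(X)$, where the $s$-sum $f$ is fixed before $\theta$ is drawn. The goal is to find $Q$ with $\mathbb E_{D_\theta}(f-Q)^2\le\varepsilon$. If $f$ takes values $\pm1$, the sign of $Q$ then has classification error at most $\varepsilon$.

**Fourier expansion.** Write $z_S=\prod_{i\in S}z_i$. We identify a function on the cube with its multilinear polynomial $\sum_S\hat f(S)z_S$, so that $\mathbb E[f(X)\mid x]=f(m)$. The mixed derivative in the variables of $A$ is $\partial_A$.

A conjunction has $\|\hat t\|_1=1$, so an $s$-sum has $\|\hat f\|_1\le s$. Moreover, $\partial_At=\pm2^{-|A|}t_{T\setminus A}$ if $A\subseteq T$, and $\partial_At=0$ otherwise. Hence $\partial_Af$ is an $s$-sum, and its constant coefficient is $\hat f(A)$. Finally, for every $x$,
$$\mathbb E_\theta\,t(m)\le(1-c/2)^{|T|}.\tag{1}$$

**Conventions.** Let $\varepsilon,\delta\in(0,1/2]$ and $N=s/(\varepsilon\delta)$. All implicit constants, including the degrees of polynomial bounds, depend only on $c$.

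## 3 Innovations make high scores rare

We first remove the biases $\mu$ from the input distribution, and then remove its correlations.

### 3.1 Definition

Let $e_i=\mathbb EX_i$. We assume for now that these means are known; Appendix A.6 shows that estimates suffice. From $X$, the learner draws independent signs $X'_i$ with
$$\mathbb E[X_i'\mid X]=(X_i-e_i)/2 .$$
Given $x$, these signs are independent, with means $m'_i=\gamma_i(x_i-\mathbb Ex_i)/2$. **The law of $X'$ therefore depends on $D$ and $\gamma$, but not on $\mu$.**

**Definition 1 (Innovations and scores).** A *predictor* is a sequence $g=(g_1,\dots,g_n)$, where $g_i$ is a function of $X'_1,\dots,X'_{i-1}$ with values in $[-1,1]$. Its *innovations* are $\zeta_i=(X_i'-g_i)/2\in[-1,1]$. The *score* of a set $S$ is
$$\mathrm{Sc}(S)=\mathbb E[Y\zeta_S],$$
where the expectation is over a fresh example, with $\theta$ and $g$ fixed.

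### 3.2 Properties

A small predictor can make any prescribed products of innovations nearly unbiased.

**Theorem 1 (Decorrelation).** *Let $\mathcal U$ be a family of nonempty subsets of $[n]$, let $1/\eta$ be a positive integer, and let $\beta\in(0,1)$. There is a procedure that sees only $\mathcal U$ and independent copies of $X'$, and returns a predictor such that, with probability at least $1-\beta$,*
$$|\mathbb E\zeta_U|\le\eta\qquad\text{for all }U\in\mathcal U.$$
*It uses $\mathrm{poly}(n,1/\eta,\log(|\mathcal U|/\beta))$ copies and time $\mathrm{poly}(n,1/\eta,|\mathcal U|,\log(1/\beta))$. The predictor is a circuit of size $\mathrm{poly}(n,1/\eta)$, whatever the size of $\mathcal U$.*

**Theorem 2 (High scores are rare).** *Suppose that $|\mathbb E\zeta_{S\triangle S'}|\le\tau^2/2$ for all distinct members $S,S'$ of a family $\mathcal C$. Then at most $2/\tau^2$ members of $\mathcal C$ have $|\mathrm{Sc}(S)|\ge\tau$.*

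Theorem 2 plays the role that Parseval's identity plays for independent inputs.

## 4 Useful monomials keep high scores

The target need not have a sparse expansion in the innovations. We therefore use scores only to select sets of variables, and fit the target with ordinary monomials. Section 4.1 identifies the sets that are needed, and Section 4.2 shows that they are selected.

### 4.1 Large Fourier coefficients

**Theorem 3 (A fixed family of monomials suffices).** *There are an integer $2\le k=O(\log N)$ and a threshold $N^{-O(1)}\le h\le1/2$, depending only on $s,\varepsilon,\delta,c$, with the following property. For an $s$-sum $f$, let*
$$\mathcal H=\{J:|J|\le k,\ |\hat f(J)|\ge h\}.$$
*Some polynomial $P$ supported on $\mathcal H$, with $\|\hat P\|_1\le s$, satisfies for every $D$*
$$\Pr_\theta\big[\mathbb E_{D_\theta}(f-P)^2>\varepsilon/2\big]\le\delta/8 .$$

The coefficient $\hat f(J)$ is the mean of $\partial_Jf$ under the uniform distribution. Its counterpart under the perturbed distribution is
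$$\Delta_J=\mathbb E_{D_\theta}\partial_Jf .$$
Although $D_\theta$ may be very far from uniform, a large $\hat f(J)$ makes $\Delta_J$ large for most $\theta$. This follows from the next result, applied to $F=\partial_Jf$.

**Theorem 4 (Uniform means survive).** *There is a constant $C$ such that, for all $h,\beta\in(0,1/2]$, every $D$, and every $s$-sum $F$ with $|\hat F(\emptyset)|\ge h$,*
$$\Pr_\theta\big[\,|\mathbb E_{D_\theta}F|<(h\beta/s)^C\,\big]\le\beta .$$

### 4.2 Absence of cancellation

Call a random predictor *oblivious* if it is conditionally independent of $\mu$ given $\gamma$. The predictor of Theorem 1 is oblivious whenever $\mathcal U$ is chosen independently of $\theta$.

**Theorem 5 (Scores do not cancel).** *For every oblivious predictor, all $S\subseteq J$ and all $u>0$,*
$$\Pr_{\theta,g}\big[\,|\mathrm{Sc}(S)|<u|\Delta_J|\,\big]\le u^{1/4}(4/\sqrt c)^{|J|}.$$

The proof rests on an exact identity. The score of $S$ has degree at most two in each $\mu_i$, and its coefficient of $\prod_{i\in S}\mu_i^2$ is $(-1/4)^{|S|}\Delta_S$, *whatever the predictor*.

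Let $\mathcal H^\downarrow$ be the family of all subsets of members of $\mathcal H$.

**Corollary 6.** *There is $\tau\ge N^{-O(1)}$, depending only on $s,\varepsilon,\delta,c$, such that for every oblivious predictor, with probability at least $1-\delta/(8k)$, all $S\in\mathcal H^\downarrow$ have $|\mathrm{Sc}(S)|\ge3\tau$.*

## 5 Learning in polynomial time

### 5.1 One perturbation

The *preprocessing* applies Theorem 1 to all nonempty sets of size at most $2k$, with $1/\eta=\lceil2/\tau^2\rceil$. It stores the predictor and the means $e_i$. The *learner* then proceeds as follows.

1. Start from $\mathcal L=\{\emptyset\}$.
2. For $j=1,\dots,k$, examine all sets of size $j$ obtained by adding one variable to a member of $\mathcal L$. Add to $\mathcal L$ those whose empirical score is at least $2\tau$ in absolute value.
3. Return a least-squares fit among the polynomials $Q$ supported on $\mathcal L$ with $\|\hat Q\|_1\le s$.

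**Theorem 7 (Learning after unsupervised preprocessing).** *The preprocessing uses $\mathrm{poly}(n,N)$ unlabelled examples and time $n^{O(\log N)}$, and its output has size $\mathrm{poly}(n,N)$. Given this output, the learner uses $\mathrm{poly}(N)\log n$ labelled examples and time $\mathrm{poly}(n,N)$. For every $D$ and every $s$-sum target $f$, it returns $Q$ with*
$$\mathbb E_{D_\theta}(f-Q)^2\le\varepsilon$$
*with probability at least $1-\delta$ over the perturbation, the examples and the internal randomness.*

The same preprocessing can be reused for any number of targets, and the guarantee holds for each of them.

The learner accesses the labels only through averages of bounded functions. Consequently, when the input distribution is known, polynomially many statistical queries of inverse-polynomial tolerance suffice for every $D$.

### 5.2 Several perturbations

The preprocessing is slow because it examines all sets of size at most $2k$. It would be cheaper to decorrelate only the candidates that the learner meets. However, these depend on $\mu$ through the labels, so the predictor would no longer be oblivious. A fresh perturbation restores this property.

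**Theorem 8 (Learning without preprocessing).** *Let $D^1,\dots,D^L$ be arbitrary distributions, possibly equal, each with its own independent perturbation. Suppose that examples from all $L$ sources are labelled according to the same $s$-sum $f$. With probability at least $1-\delta$, squared error at most $\varepsilon$ on any prescribed source can be achieved in total time*
$$(nN)^{O\left((\log N)^{1/(L+1)}\right)} .$$
*In particular, the total time is $\mathrm{poly}(n,N)$ for $L=\lceil\log_2\log_2N\rceil$.*

## 6 Discussion and related works

For smoothed product distributions, Kalai, Samorodnitsky and Teng (2009) extended polynomial-time learning to DNF formulas and to agnostic learning of trees; see also Feldman (2012). Step 2 of our learner is the greedy search of Kalai and Teng (2008), applied to new scores. We also borrow their use of negative moments, and their union bound over the events that one coefficient is small while a higher-order one is large.

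The closest result for dependent inputs is due to Chandrasekaran and Klivans (2025). They learn $O(\log n)$-juntas in polynomial time under Markov random fields with bounded width, logarithmic degree and a perturbed external field. Their learner also relies on reusable unsupervised preprocessing, namely recovery of the dependency graph, which takes time $n^{O(t)}$ for interactions of order $t$. Theorem 7 makes no structural assumption and covers trees of polynomial size and any depth. The perturbation models differ, so neither theorem formally contains the other. Low-degree methods have also been developed for structured dependent distributions (Chandrasekaran et al., 2026; Feng et al., 2026). Arpe and Mossel (2010) showed that several biased product distributions help to learn juntas. Theorem 8 shows a related benefit for arbitrary base distributions.

Several of our tools are classical. The proof of Theorem 1 is an energy-decrement argument, as in Trevisan, Tulsiani and Vadhan (2009) and in multicalibration (Hébert-Johnson et al., 2018). Theorem 2 uses the counting argument familiar from statistical query bounds (Blum et al., 1994; Szörényi, 2009). Analytic continuation in a noise parameter, used for Theorem 4, is standard in population recovery (Moitra and Saks, 2013). The main new point is that centring and sequential prediction allow arbitrarily complicated decorrelation while preserving the leading coefficient of every score.

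## 7 Illustrations

**Centring alone is not enough.** Let $c<1/2$, let $x_1=\dots=x_n$ be one uniform sign, and take $f=(1+X_1)/2$. For $1\notin S$, the correlation of $f$ with $\prod_{i\in S}(X_i-e_i)$ is $\gamma_S(1+\mu_1)/2$ if $|S|$ is even and $\gamma_S\gamma_1/2$ if it is odd. All $\binom{n-1}{j}$ such sets of size $j$ thus have correlation at least $(1-2c)^{j+1}/2$, although none contains a variable of $f$.

**Obliviousness is needed in Theorem 5.** For the same target and a constant $g_1$,
$$\mathrm{Sc}(\{1\})=\tfrac18(1+e_1)(1-e_1-2g_1).$$
A predictor allowed to depend on $\mu_1$ could take $g_1=(1-e_1)/2$ and erase the score of the only relevant variable.

**Asymmetric flips are needed.** If $a_i=b_i$ for all $i$, the uniform distribution is unchanged. The statistical query lower bound for parities then applies, whatever preprocessing is allowed.

## 8 Conclusion

After the perturbation of Kalai and Teng, every distribution admits polynomial-time distribution-specific learning of decision trees. All that the learner needs to know about the dependence between inputs fits in a polynomial-size circuit. A few independent perturbations can replace this knowledge. Whether polynomial total time is possible from a single perturbation of an unknown distribution is not settled here, and our results do not cover general DNF formulas.

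## A Proofs

### A.1 Proof of Theorem 1

Start with $g=0$. In each round, estimate all the means $\mathbb E\zeta_U$, $U\in\mathcal U$, within $\eta/4$ on fresh copies of $X'$. Stop if every estimate is at most $3\eta/4$ in absolute value. The conclusion then holds.

Otherwise, we have a set $U$ with $|\mathbb E\zeta_U|\ge\eta/2$, and we know the sign $\sigma$ of this mean. Let $i=\max U$. Let $\varphi$ be $\sigma\zeta_{U\setminus\{i\}}$, rounded towards zero to a multiple of $\eta/8$. Then $\varphi$ depends only on $X'_1,\dots,X'_{i-1}$, satisfies $|\varphi|\le1$, and has
$$\mathbb E[(X_i'-g_i)\varphi]\ge2|\mathbb E\zeta_U|-\eta/4\ge3\eta/4 .$$
Replace $g_i$ by $g_i+\eta\varphi$, clipped to $[-1,1]$, and leave all other $g_j$ unchanged as functions. Clipping cannot increase the distance to $X'_i$. Hence $\sum_j\mathbb E(X'_j-g_j)^2$ decreases by at least $3\eta^2/2-\eta^2=\eta^2/2$.

This sum starts at $n$, so there are at most $2n/\eta^2$ updates. We cap the number of rounds accordingly. Hoeffding's inequality and a union bound give the stated sample size.

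Each update appends to the circuit one product of at most $n$ previously computed values, followed by a constant number of operations. All values of the $g_j$ are multiples of $\eta^2/8$. Both the circuit size and the bit lengths are therefore polynomial in $n$ and $1/\eta$. ∎

### A.2 Proof of Theorem 2

Given $(X,Y,X')$, draw independent signs $Z_i$ with means $\zeta_i$. Then $\mathbb E[YZ_S]=\mathrm{Sc}(S)$ and $\mathbb E[Z_SZ_{S'}]=\mathbb E\zeta_{S\triangle S'}$. Suppose that $M\ge1$ sets have scores of magnitude at least $\tau$, with signs $\sigma_S$. By Cauchy–Schwarz,
$$M^2\tau^2\le\Big(\mathbb E\Big[Y\sum_S\sigma_SZ_S\Big]\Big)^2\le\mathbb E\Big(\sum_S\sigma_SZ_S\Big)^2\le M+M^2\tau^2/2 .$$
Thus $M\le2/\tau^2$. ∎

### A.3 Proof of Theorem 3

Markov's inequality, applied to $2^{-\mathrm{Bin}(j,1/2)}$, gives
$$\phi_r(j):=\Pr[\mathrm{Bin}(j,1/2)\le r]\le2^r(3/4)^j.\tag{2}$$
Let $\Phi$ be the operator that multiplies the coefficient of $z_S$ by $\phi_r(|S|)$. Define $P$ by keeping the monomials of $\Phi f$ that belong to $\mathcal H$. Then $\|\hat P\|_1\le s$. We bound three errors.

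*Applying $\Phi$.* Conjunctions of length at most $r$ are unchanged. For a general conjunction $t$ on $T$, let $B$ be a uniformly random subset of $T$. Comparing coefficients gives
$$t-\Phi t=\mathbb E_B\big[t_{T\setminus B}\,(t_B)^{>r}\big],$$
where $(t_B)^{>r}$ is the part of $t_B$ of degree greater than $r$. This part is bounded by $\|\hat t_B\|_1=1$ on the cube. By (1),
$$\mathbb E_\theta\mathbb E_{D_\theta}|t-\Phi t|\le\mathbb E_B(1-c/2)^{|T\setminus B|}=(1-c/4)^{|T|}.$$
The mean absolute error for $f$ is therefore at most $s(1-c/4)^r$.

*Removing degrees above $k$.* By (2), this changes $\Phi f$ by at most $s2^r(3/4)^k$ at every point.

*Removing small coefficients of degree at most $k$.* At most $s2^\ell$ sets lie within a conjunction of $f$ of length at most $\ell$. Removing the small coefficients among these costs at most $s2^\ell h$. All other coefficients come only from longer conjunctions. Each such conjunction has coefficient mass $\phi_k(|T|)\le2^k(3/4)^\ell$ in degrees at most $k$.

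Altogether,
$$\mathbb E_\theta\mathbb E_{D_\theta}|f-P|\le s\big[(1-c/4)^r+2^r(3/4)^k+2^k(3/4)^\ell+2^\ell h\big].$$
Choose successively $r$, $k$ and $\ell$ of order $\log N$, and then $h\ge N^{-O(1)}$, so that this is at most $1/(32N)$. Since $|f-P|\le2s$, we get $\mathbb E_\theta\mathbb E_{D_\theta}(f-P)^2\le\varepsilon\delta/16$. Markov's inequality concludes. ∎

### A.4 Proof of Theorem 4

**Negative moments.** Let $v$ be uniform on an interval of half-length $w\le1$. For every complex $z$, we have $\mathbb E|v-z|^{-1/2}\le2w^{-1/2}$. Let $p$ have degree at most $d\in\{1,2\}$, and let $\lambda$ be its coefficient of $v^d$. Factoring $p$ and applying Cauchy–Schwarz gives
$$\mathbb E|p(v)|^{-1/4}\le2w^{-1/2}|\lambda|^{-1/4},\tag{3}$$
where the right side is infinite if $\lambda=0$.

The pair $(\gamma_i-1+c,\mu_i)$ is uniform on $\{(y,z):|y|+|z|\le c\}$. Given either coordinate, the other is uniform on an interval whose half-length $w_i$ has density $2w/c^2$ on $[0,c]$. Hence
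$$\mathbb E\big[2w_i^{-1/2}\big]=\frac{8}{3\sqrt c}=:\Gamma.\tag{4}$$

Put $G=\mathbb E_{D_\theta}F=\mathbb E_xF(m)$, which is affine in each pair $(\gamma_i,\mu_i)$. For $B\subseteq A$, its coefficient of $\gamma_B\mu_{A\setminus B}$, as a polynomial in the pairs indexed by $A$, is
$$G_{A,B}=\mathbb E_x[x_B\,\partial_AF(m)].$$
This does not depend on $\theta_A$. Applying (3) and (4) to one coordinate of $A$ at a time yields
$$\mathbb E_{\theta_A}|G|^{-1/4}\le\Gamma^{|A|}|G_{A,B}|^{-1/4}.\tag{5}$$
It remains to show that some $G_{A,B}$, from a small fixed family, is large.

**Continuation to the uniform distribution.** Consider the polynomial $H(z)=\mathbb E_xF(zm)$ in one complex variable. We have $H(0)=\hat F(\emptyset)$ and
$$H(z)=\sum_A(z-1)^{|A|}E_A,\qquad E_A=\mathbb E_x[m_A\,\partial_AF(m)].$$
Let $R=(1-2c/3)^{-1}>1$. For an integer $K\ge1$, integrate
$$\frac{H(z)}{z}\left(\frac{R^2-z}{R^2(1-z)}\right)^K$$
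over $|z|=R$. On this circle, the fraction in parentheses has modulus $1/R$. The residue at $0$ is $H(0)$.

To bound the residue at $1$, expand in powers of $z-1$. The coefficients of $((R^2-z)/R^2)^K$ have absolute sum $1$, and those of $1/z$ are $\pm1$. Every coefficient of their product thus has modulus at most $1$. The residue theorem gives
$$h\le|H(0)|\le R^{-K}\max_{|z|=R}|H(z)|+\sum_{|A|<K}|E_A|.\tag{6}$$

**Discarding small terms.** We have $|m_i|\le\gamma_i+|\mu_i|=1-2\min(a_i,b_i)$, and the last quantity has mean $1/R$. By independence,
$$\mathbb E_\theta\max_{|z|=R}|H(z)|\le\|\hat F\|_1\le s.$$

Let $\mathcal A$ be the family of sets lying within a conjunction of $F$ of length at most $\ell$. If $A\notin\mathcal A$, only longer conjunctions contribute to $E_A$. By (1), the expected total contribution of one such conjunction to the sum in (6) is at most
$$\sum_{A\subseteq T,\ |A|<K}2^{-|A|}(1-c/2)^{|T|-|A|}\le(2/c)^K(1-c/4)^{|T|}.$$
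Here we wrote $2^{-|A|}=(2/c)^{|A|}(c/4)^{|A|}$ and used the binomial theorem.

Choose $K$ and then $\ell$, both $O(\log(s/(h\beta)))$, so that $sR^{-K}$ and $s(2/c)^K(1-c/4)^\ell$ are each at most $h\beta/8$. By (6) and Markov's inequality, with probability at least $1-\beta/2$,
$$\sum_{A\in\mathcal A}|E_A|\ge h/2 .$$

**Conclusion.** We have $E_A=\sum_{B\subseteq A}\gamma_B\mu_{A\setminus B}G_{A,B}$, and the weights in this sum have total absolute value at most $1$. On the preceding event, some pair $B\subseteq A\in\mathcal A$ therefore has $|G_{A,B}|\ge h':=h/(s2^{\ell+1})$.

There are at most $s3^\ell$ such pairs. For each fixed pair, (5) and Markov's inequality give
$$\Pr\big[\,|G|<u,\ |G_{A,B}|\ge h'\,\big]\le\Gamma^\ell(u/h')^{1/4}.$$
Consequently $\Pr[|G|<u]\le\beta/2+s(3\Gamma)^\ell(u/h')^{1/4}$. This is at most $\beta$ for $u=(h\beta/s)^C$ and $C$ large enough. ∎

### A.5 Proofs of Theorem 5 and Corollary 6

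Fix the predictor, and regard $\xi=\zeta_S$ as a function of $X'$ on the cube. If $i=\max S$, only the factor $\zeta_i$ depends on $X'_i$, and $\partial_i\zeta_i=1/2$. Thus $\partial_i\zeta_S=\zeta_{S\setminus\{i\}}/2$. By induction,
$$\partial_S\xi=2^{-|S|},\qquad\partial_A\xi=0\quad\text{for }A\supsetneq S.\tag{7}$$

Given $x$, the pairs $(X_i,X'_i)$ are independent, with means $(m_i,m'_i)$ and covariance $(1-m_i^2)/2$. Expanding $f$ around $m$ and $\xi$ around $m'$ gives
$$\mathrm{Sc}(S)=\mathbb E[f(X)\xi(X')]=\mathbb E_x\sum_A\partial_Af(m)\,\partial_A\xi(m')\prod_{i\in A}\frac{1-m_i^2}{2}.$$
Recall that $m'$ does not depend on $\mu$. The term indexed by $A$ is therefore affine in $\mu_i$ for $i\notin A$, and has degree at most two in $\mu_i$ for $i\in A$.

View the score as a polynomial in $(\mu_i)_{i\in S}$. Only sets $A\supseteq S$ contribute to its coefficient of $\prod_{i\in S}\mu_i^2$. By (7), only $A=S$ remains, and this coefficient is
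$$(-1/4)^{|S|}\,\mathbb E_x\partial_Sf(m)=(-1/4)^{|S|}\Delta_S .$$

Condition on $\gamma$ and $g$. By obliviousness, the $\mu_i$ are still independent and uniform on intervals of half-lengths $w_i$. Applying (3) successively to the coordinates of $S$ gives
$$\mathbb E\big[|\mathrm{Sc}(S)|^{-1/4}\,\big|\,\gamma,g,(\mu_i)_{i\notin S}\big]\le|\Delta_S|^{-1/4}\prod_{i\in S}2\sqrt2\,w_i^{-1/2}.$$
The quantity $\Delta_S$ depends on neither $g$ nor $\theta_S$. Averaging over $g$ and $(\gamma_i)_{i\in S}$ therefore gives the bound $(\sqrt2\,\Gamma)^{|S|}|\Delta_S|^{-1/4}$.

Now apply (5) with $F=\partial_Sf$, $A=J\setminus S$ and $B=\emptyset$. Since $\sqrt2\,\Gamma\le4/\sqrt c$,
$$\mathbb E\big[|\mathrm{Sc}(S)|^{-1/4}\,\big|\,(\theta_i)_{i\notin J}\big]\le(4/\sqrt c)^{|J|}|\Delta_J|^{-1/4}.$$
The conditioning determines $\Delta_J$. If $\Delta_J=0$, the event in Theorem 5 is empty. Otherwise Markov's inequality proves the theorem.

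For the corollary, note that $|\mathcal H|\le s/h$. Apply Theorem 4 to each $\partial_Jf$, $J\in\mathcal H$, with $\beta=\delta h/(16ks)$. Except with probability $\delta/(16k)$, all these $|\Delta_J|$ are at least some $u_1\ge N^{-O(1)}$.

There are at most $2^ks/h$ pairs $S\subseteq J\in\mathcal H$. Since $k=O(\log N)$, we can choose $u_2\ge N^{-O(1)}$ with
$$(2^ks/h)\,u_2^{1/4}(4/\sqrt c)^k\le\delta/(16k).$$
Theorem 5 and a union bound give the claim with $\tau=u_1u_2/3$. ∎

### A.6 Proof of Theorem 7

Assume first that the means $e_i$ are exact. The family $\mathcal U$ is fixed, so the predictor is oblivious. Its construction has the stated costs by Theorem 1. Each of the following events fails with probability at most $\delta/8$:

1. The conclusion of Theorem 1 holds.
2. The conclusion of Corollary 6 holds.
3. The polynomial $P$ of Theorem 3 has squared error at most $\varepsilon/2$.
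4. All empirical scores of sets of size at most $k$ are accurate within $\tau$.

For the last event, Hoeffding's inequality shows that $O(\tau^{-2}(k\log n+\log(1/\delta)))$ labelled examples suffice.

On these events, every nonempty set in $\mathcal L$ has a true score of magnitude at least $\tau$. Theorem 2 gives $|\mathcal L|\le1+2/\tau^2$. We abort if this bound is exceeded, so the running time is always polynomial. Since $\mathcal H^\downarrow$ is closed under subsets, induction on the size of a set shows that $\mathcal H^\downarrow\subseteq\mathcal L$. In particular, $P$ is feasible in Step 3.

On fresh examples, estimate all $\mathbb E[X_SX_{S'}]$ and $\mathbb E[YX_S]$, for $S,S'\in\mathcal L$, within $\varepsilon/(24s^2)$. This takes $\mathrm{poly}(N)$ examples, with failure probability $\delta/8$. The objective
$$\mathbb EQ^2-2\,\mathbb E[YQ]=\mathbb E(f-Q)^2-\mathbb Ef^2$$
is then estimated within $\varepsilon/8$ for every feasible $Q$. Minimizing its empirical version within $\varepsilon/4$ is a convex problem solvable in polynomial time. The result has squared error at most $\varepsilon/2+2\varepsilon/8+\varepsilon/4=\varepsilon$.

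Finally, let $q=\mathrm{poly}(n,N)$ bound the number of copies of $X'$ drawn in both phases. Using separate unlabelled examples, estimate each $e_i$ within $\delta/(8nq)$, with total failure probability $\delta/8$. The runs with exact and estimated means can then be coupled so that all $nq$ signs agree, except with probability $\delta/8$. The failure probabilities sum to less than $\delta$. ∎

### A.7 Proof of Theorem 8

We may assume that $L\le k$, by discarding extra sources. Put $b=\lceil k^{1/(L+1)}\rceil$, and let $\mathcal L_0$ consist of the empty set and all singletons. For $j\ge1$, let $\mathcal C_j$ consist of the sets of size at most $k$ that are unions of $b$ members of $\mathcal L_{j-1}$, with repetitions allowed.

For $j=1,\dots,L$, use source $j$ as follows. Apply Theorem 1 to the symmetric differences of distinct members of $\mathcal C_j$, with $1/\eta=\lceil2/\tau^2\rceil$. Estimate the scores of all members of $\mathcal C_j$ within $\tau$. Allow each of these two operations failure probability $\delta/(8k)$. Let $\mathcal L_j$ contain the empty set and the members whose empirical scores have magnitude at least $2\tau$. Abort if $|\mathcal L_j|>1+2/\tau^2$.

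The family $\mathcal C_j$ depends only on earlier sources. With exact means, the predictor for source $j$ is therefore oblivious with respect to that source's perturbation, and Corollary 6 applies. The family $\mathcal H^\downarrow$ is the same for all sources, because it depends only on $f$.

Except with probability $3\delta/8$, all these operations succeed and the corollary holds for every source. By Theorem 2, there is then no abort. Every member of $\mathcal H^\downarrow$ of size at most $b^j$ is a union of $b$ members of size at most $b^{j-1}$. By induction, it belongs to $\mathcal L_j$. Since $b^{L+1}\ge k$, we obtain $\mathcal H\subseteq\mathcal C_{L+1}$.

Run the regression of Appendix A.6 over $\mathcal C_{L+1}$ on the prescribed source. Theorem 3 and the same analysis give squared error at most $\varepsilon$, with additional failure probability $2\delta/8$. The coupling of Appendix A.6 replaces exact means by estimates, at a further cost of $2\delta/8$.

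Every candidate family has at most $(n+1+2/\tau^2)^b$ members. The total time is thus $(nN)^{O(b)}$, where $b=O((\log N)^{1/(L+1)})$. For $L=\lceil\log_2\log_2N\rceil$, this gives $b=O(1)$. ∎
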